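# Classifying Tractable Non-Monotone Equilibrium Problems via Nested Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning in smooth games and min-max optimization amount to finding a zero of a Lipschitz operator from its values. Monotonicity makes this possible with a number of queries independent of the dimension. Several weaker conditions also suffice, but it has remained open which conditions do. We answer this question for two-point conditions, that is, arbitrary families of quadratic inequalities on the increments of the operator that admit a positive multiple of the identity. One explicit integral $\ell$ determines the query complexity, which lies between $e^{\ell}$ and $e^{4\ell}$ up to logarithmic factors in cost and accuracy. Nonlinear problems are therefore at most polynomially harder than affine ones. A relaxation of monotonicity is solvable if and only if it excludes two kinds of linear maps: negative multiples of the identity and nilpotent $2\times2$ blocks. The algorithm is uncoupled, and it converges linearly in every smooth uniform P-game.

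## I. Introduction

Many problems in multi-agent learning ask for a point where a vector field $F$ vanishes, given only evaluations of $F$. Since the dimension is usually large, one wants a number of evaluations that does not depend on it. This is possible when $F$ is monotone and Lipschitz, and impossible for general Lipschitz maps [1]. Lee and Kim [2] ask which weaker conditions on a Lipschitz operator still guarantee convergence. Diakonikolas [3] poses the same question for fixed-point equations.

One line of work proposes sufficient conditions individually. Examples are cohypomonotonicity and the weak Minty condition [2], [4], [5], semimonotonicity [6], hypomonotonicity with a Lipschitz inverse [7], and gradual expansion [3]. For $L$-Lipschitz, $\rho$-cohypomonotone operators, the best known range is $\rho L<1$ [5]. These results are global, but they do not tell us which other conditions are tractable.

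A second line of work studies linear operators whose spectrum lies in a given set. There, complexity reduces to polynomial approximation [8], [9]. Azizian et al. [10] apply this theory to smooth games. For nonlinear operators, however, spectral arguments give only local convergence.

We connect the two lines by removing regularization in small increments. The equation $F(x)+\lambda x=b$ is easy for large $\lambda$. We decrease $\lambda$ by re-centering part of the regularizer at a delayed copy of $x$, and we use one copy for each decrement. A quadratic penalty toward one virtual copy was used for convex-concave saddle flows in [11], and with projections in [12]. Multiple anchors appear in recursive regularization [13] and nested Lookahead [14]. Our convergence proof combines the method of continuity, used numerically for monotone equations in [15], with the W-cycle recursion of multigrid analysis [16].

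Our main result is that this one algorithm is optimal, up to a fixed polynomial, on every two-point class in the sense of Section II. This yields necessary and sufficient conditions for linear convergence, for polynomial complexity and, among relaxations of monotonicity, for solvability. It also gives new tractable classes. For instance, the increments of $x$ and $F$ may form any angle bounded away from $180^\circ$, whereas monotonicity stops at $90^\circ$. We know of no earlier dimension-free global guarantee for this class, or for uniform P-games.

*Notation:* We write $\Delta x=x-y$ and $\Delta F=F(x)-F(y)$. For a closed convex set $X$, $\Pi_X$ is the Euclidean projection and $N_X$ is the normal cone. Norms are Euclidean unless stated otherwise. We identify $\mathbb R^2$ with $\mathbb C$.

## II. Problem Formulation

Let $\mathcal Q$ be any family of real triples that contains $(1,0,-1)$. The *two-point class* $\mathcal C$ consists of all maps $F:\mathbb R^d\to\mathbb R^d$, in all dimensions, such that

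$$c_0\|\Delta x\|^2+c_1\langle\Delta F,\Delta x\rangle+c_2\|\Delta F\|^2\ge0\qquad\text{for all }x,y\text{ and all }(c_0,c_1,c_2)\in\mathcal Q. \tag{1}$$

The triple $(1,0,-1)$ normalizes the Lipschitz constant to one. Monotone, strongly monotone, cocoercive, cohypomonotone and semimonotone Lipschitz operators all form such classes.

The form (1) is not arbitrary. A closed condition on $(\Delta x,\Delta F)$ that is invariant under linear isometries and common scaling is a closed cone of Gram matrices. If it is also preserved when two independent problems are placed side by side, then the cone is convex, and so it is an intersection of half-spaces as in (1).

**Assumption 1.** The class $\mathcal C$ contains $x\mapsto ax$ for some $a\in(0,1]$.

We call $\mathcal C$ a *relaxation of monotonicity* if it contains every monotone 1-Lipschitz map. Such classes satisfy Assumption 1 with $a=1$.

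An algorithm makes $T$ adaptive, possibly randomized, evaluations of $F$ and returns a point $\hat x$. Its queries are unrestricted. The dimension-free minimax error is

$$\mathcal E(T)=\sup_d\ \inf_{\text{algorithms}}\ \sup_F\ \mathbf E\|F(\hat x)\|,$$

where $F\in\mathcal C$ acts on $\mathbb R^d$ and has a zero in the unit ball. We define $\mathcal E_{\rm aff}(T)\le\mathcal E(T)$ by restricting to affine $F$, and we let $N(\varepsilon)=\inf\{T:\mathcal E(T)\le\varepsilon\}$. For Lipschitz constant $L$ and initial distance $D$, replace $\varepsilon$ by $\varepsilon/(LD)$.

The scaled relative graph [17] of the class is the compact set

$$\mathcal G=\{z\in\mathbb C:\ c_0+c_1\operatorname{Re}z+c_2|z|^2\ge0\ \text{ for all }(c_0,c_1,c_2)\in\mathcal Q\}.$$

Multiplication by $z$ on $\mathbb R^2$ belongs to $\mathcal C$ exactly when $z\in\mathcal G$. Our bounds are expressed through

$$s(\lambda)=\operatorname{dist}(-\lambda,\mathcal G),\qquad \ell(\tau)=\int_\tau^4\frac{d\lambda}{s(\lambda)}\in[0,\infty]. \tag{2}$$

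For $F\in\mathcal C$ and $x\ne y$, the Cauchy–Schwarz inequality gives a $z\in\mathcal G$ with $\langle\Delta F,\Delta x\rangle=\operatorname{Re}z\,\|\Delta x\|^2$ and $\|\Delta F\|=|z|\,\|\Delta x\|$. Hence

$$\|\Delta F+\lambda\Delta x\|=|z+\lambda|\,\|\Delta x\|\ge s(\lambda)\|\Delta x\|. \tag{3}$$

## III. Key Insight from Nested Regularization

Consider $F(x)=\zeta x$ on $\mathbb C$, where $\zeta=te^{i\phi}$, the angle $\phi\in(\pi/2,\pi)$ is fixed, and $t>0$ is unknown. Gradient, extragradient and proximal steps of size $\eta$ all multiply $x$ by $1-\eta\zeta+O(t^2)$. Thus every fixed step size diverges for small $t$.

Now suppose that we can solve $F(x)+\lambda x=b$ for every $b$, and that we only want to lower $\lambda$ to $\lambda-\delta$. We keep a copy $z$ of $x$, solve $F(x)+\lambda x=b+\delta z$, refresh the copy, and repeat. Each repetition multiplies the error by $\delta/(\lambda+\zeta)$. This factor has modulus at most $\delta/(\lambda\sin\phi)$ for every $t$, so a small enough relative decrement is always safe.

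The argument uses only (3), so it extends to nonlinear and constrained problems. Let $X\subseteq\mathbb R^d$ be nonempty, closed and convex, let $A=F+N_X$, and consider the variational inequality $0\in A(x)$. Fix $0\le\tau<\lambda_0$.

**Assumption 2.** In some norm on $\mathbb R^d$, both $\Pi_X$ and $F:X\to\mathbb R^d$ are 1-Lipschitz. There is a 1-Lipschitz function $s:[\tau,\lambda_0]\to(0,\infty)$ such that

$$\|u-v+\lambda(x-y)\|\ge s(\lambda)\|x-y\|\qquad\text{for all }\lambda\in[\tau,\lambda_0],\ u\in A(x),\ v\in A(y).$$

We measure accuracy by $\operatorname{res}(x)=\|x-\Pi_X[x-F(x)]\|$, which equals $\|F(x)\|$ when $X=\mathbb R^d$.

Choose an integer $k\ge2$ and levels $\lambda_0>\lambda_1>\dots>\lambda_m=\tau$, and put $\delta_j=\lambda_{j-1}-\lambda_j$. Starting from $x^0\in X$, iterate

$$x^{t+1}=\Pi_X\Big[x^t-\frac1{\lambda_0}\Big(F(x^t)+\sum_{j=1}^m\delta_j(x^t-z_j^t)+\tau(x^t-x^0)\Big)\Big],\qquad z_j^t=x^{\,k^{j-1}\lfloor t/k^{j-1}\rfloor}. \tag{4}$$

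Copy $j$ is refreshed every $k^{j-1}$ steps. Each step uses one evaluation of $F$.

**Theorem 1.** *Let Assumption 2 hold, and suppose that $q,\theta\in(0,1)$ satisfy*

$$\lambda_0=1/\theta,\qquad \big(q+\theta(1+q)\big)^k\le\theta,\qquad \delta_j\le q\,s(\lambda_{j-1})\quad(1\le j\le m).$$

*Then $0\in A(x)+\tau(x-x^0)$ has a unique solution $\bar x$, and for all $t$,*

$$\|x^t-\bar x\|\le2(1+q)^m\,\theta^{\lfloor t/k^m\rfloor}\|x^0-\bar x\|. \tag{5}$$

*If $0\in A(x^*)$, then for every integer $r\ge0$,*

$$\operatorname{res}(x^{rk^m})\le(\tau+3\theta^r)\Big(1+\frac{\tau}{s(\tau)}\Big)\|x^0-x^*\|. \tag{6}$$

*Proof:* See Appendix A.

The integral in (2) counts the number of copies needed.

**Proposition 2.** *The default parameters $k=2$, $q=1/5$, $\theta=1/4$, $\lambda_0=4$ and $\lambda_j=\max\{\tau,\lambda_{j-1}-s(\lambda_{j-1})/5\}$ satisfy the conditions of Theorem 1. They give*

$$(6/5)^m\le(6/5)\,e^{\ell(\tau)},\qquad 2^m\le2e^{4\ell(\tau)}.$$

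*Proof:* Here $q+\theta(1+q)=1/2$. Since $s$ is 1-Lipschitz, every level except possibly the last satisfies

$$\int_{\lambda_j}^{\lambda_{j-1}}\frac{d\lambda}{s(\lambda)}\ge\int_0^{s(\lambda_{j-1})/5}\frac{du}{s(\lambda_{j-1})+u}=\ln\frac65 .$$

Thus $m\le1+\ell(\tau)/\ln(6/5)$. Finally, $(6/5)^4>2$. ∎

## IV. Oracle Complexity of Two-Point Classes

The cost of (4) is exponential in $\ell$. The next theorem shows that no algorithm can avoid this, on any class.

**Theorem 3.** *Let Assumption 1 hold and let $0<\tau\le a$.*

1. *If $T+2\le\frac a{11}e^{\ell(\tau)}$, then $\mathcal E(T)\ge\mathcal E_{\rm aff}(T)\ge\tau/e$.*
2. *If $T\ge2e^{4\ell(\tau)}\lceil\log_4(3/\tau)\rceil$, then $\mathcal E(T)\le3\tau\,(1+2\ell(\tau))$, and (4) attains this bound.*

*Proof:* See Appendix B.

Consequently, whatever can be done for the affine members of a class can be done globally for all its members, at polynomial cost.

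**Corollary 4.** *Under Assumption 1, there is a constant $C$ depending only on $a$ such that, for all $T\ge2$,*

$$\mathcal E(\lceil CT^5\rceil)\le C\ln T\,\big(\mathcal E_{\rm aff}(T)+4^{-T}\big).$$

*Proof:* Let $\tau=\max\{3\mathcal E_{\rm aff}(T),4^{-T}\}$. If $\tau>a$, the output $\hat x=0$ has error at most $1\le\tau/a$. Otherwise, part 1 of Theorem 3 forces $e^{\ell(\tau)}<11(T+2)/a$. Apply part 2, noting that $\lceil\log_4(3/\tau)\rceil\le T+1$. ∎

We can now state the classification.

**Theorem 5.** *Let Assumption 1 hold.*

1. *$N(\varepsilon)=O(\log(1/\varepsilon))$ if and only if $\mathcal G\cap(-\infty,0]=\emptyset$. Otherwise $N(\varepsilon)=\Omega(1/\varepsilon)$.*
2. *$N(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\ell(\tau)=O(\log(1/\tau))$ as $\tau\to0$.*
3. *Suppose that $[0,a]\subseteq\mathcal G$, as holds for every relaxation of monotonicity. Then $N(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $\mathcal C$ contains none of the maps*

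$$x\mapsto-cx,\qquad (x_1,x_2)\mapsto(0,cx_1),\qquad c>0. \tag{7}$$

*Proof:* See Appendix C.

For example, the $\rho$-cohypomonotone class contains $x\mapsto-x/\rho$ when $\rho\ge1$. When $\rho<1$, it has $\ell(\tau)=\ln(1/\tau)+O(1)$. This agrees with the range obtained in [5].

The second obstruction in (7) cannot be dropped. Consider the 1-Lipschitz maps with $\|\Delta F+\lambda\Delta x\|\ge\frac12\lambda^2\|\Delta x\|$ for all $\lambda\in(0,1]$. This relaxation of monotonicity contains no negative multiple of the identity, and it has $\ell(\tau)=O(1/\tau)$. It contains the nilpotent map $B$ with $c=1$, because $\|(B+\lambda I)^{-1}\|\le\lambda^{-1}+\lambda^{-2}$. The class is therefore unsolvable. It follows also that the factor $1+2\ell(\tau)$ in Theorem 3 cannot be replaced by $o(\ell(\tau))$.

## V. Examples

### A. Operators with obtuse increments

Fix $\alpha\in[0,1)$, put $M=(1-\alpha^2)^{-1/2}$, and consider the 1-Lipschitz maps with

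$$\langle\Delta F,\Delta x\rangle\ge-\alpha\|\Delta F\|\,\|\Delta x\|. \tag{8}$$

This is the two-point class given by the triples $(\alpha t/2,\,1,\,\alpha/(2t))$ for $t>0$.

The class includes monotone problems seen through an unknown distortion. If $G$ is monotone, $H$ is $\mu$-strongly monotone, and both are 1-Lipschitz, then adding angles shows that $G\circ H$ satisfies (8) with $M=1/\mu$.

For $\alpha>0$, the class lies in no cohypomonotone or weak Minty class with a finite parameter $\rho$. Indeed, the example of Section III with $\cos\phi=-\alpha$ requires $\rho\ge\alpha/t$.

**Corollary 6.** *For the class (8) and $\varepsilon\le1/3$,*

$$\tfrac1{11}(3\varepsilon)^{-M}-2\ \le\ N(\varepsilon)\ \le\ O\big((16M/\varepsilon)^{4M}\log(M/\varepsilon)\big).$$

*For every $\gamma>0$, $N(\varepsilon)=O(\varepsilon^{-1-\gamma})$ once $\alpha$ is small enough. Both upper bounds also hold for reaching $\operatorname{res}\le\varepsilon$ under constraints, provided that the increments of $F+N_X$ satisfy (8) and $\|x^0-x^*\|\le1$.*

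*Proof:* By (8),

$$\|\Delta F+\lambda\Delta x\|^2\ge(\|\Delta F\|-\alpha\lambda\|\Delta x\|)^2+\lambda^2M^{-2}\|\Delta x\|^2.$$

So Assumption 2 holds with the function $\lambda/M$. Apply (6) and Proposition 2 with $\tau=\varepsilon/(2+2M)$ and $r=\lceil\log_4(3/\tau)\rceil$.

For the lower bound, $\mathcal G=\{z:|z|\le1,\ \operatorname{Re}z\ge-\alpha|z|\}$, so $\operatorname{dist}(-\lambda,\mathcal G)=\lambda/M$ for $\lambda\le1$. Apply Theorem 3 with $a=1$ and $\tau=3\varepsilon$.

For small $\alpha$, fix an integer $J\ge2$ and take

$$\lambda_j=\max\{\tau,\lambda_{j-1}/J\},\qquad q=1-\tfrac1{2J},\qquad\theta=\tfrac1{8J},\qquad k=\lceil4J\ln(8J)\rceil.$$

Then $q+\theta(1+q)\le1-1/(4J)$, so Theorem 1 applies whenever $M(1-1/J)\le q$. The latter holds for all small $\alpha$. We have $k^m=O(\tau^{-\ln k/\ln J})$, and $\ln k/\ln J\to1$ as $J\to\infty$. ∎

### B. Non-monotone games

Player $i$ chooses $x_i$ in a closed convex set $X_i$ and has a cost $f_i$ that is convex in $x_i$. Put $X=\prod_iX_i$ and $F_i=\nabla_{x_i}f_i$. The Nash equilibria are the solutions of $0\in A(x)$. In this setting (4) is uncoupled: given the common schedule, each player uses only its own gradients and past actions.

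Write $p_i=\langle\Delta F_i,\Delta x_i\rangle$. Two classical extensions of monotonicity are the following.

- The *$P_*$ condition* [19] requires $\sum_ip_i^-\le K\sum_ip_i^+$ for some $K\ge1$, where $p_i^\pm$ are the positive and negative parts.
- The *uniform P condition* [20], [21] requires $\max_ip_i\ge\mu\|\Delta x\|^2$ for some $\mu>0$. It is a standard criterion for uniqueness of equilibrium.

**Corollary 7.** *Let $F$ be 1-Lipschitz.*

1. *Under the $P_*$ condition, if an equilibrium lies within distance one of $x^0$, then the upper bounds of Corollary 6 hold with $M=(K+1)/(2\sqrt K)$.*
2. *Under the uniform P condition, iteration (4) with $\tau=0$ converges from every $x^0\in X$ to the unique equilibrium $x^*$. For some period $P\le2e^{8/\sqrt\mu}$,*

$$\|x^t-x^*\|\le3e^{2/\sqrt\mu}\,4^{-\lfloor t/P\rfloor}\|x^0-x^*\|.$$

*In part 2, the hypotheses and the conclusion may all be taken in the norm $\max_i\|x_i\|$ instead. Apart from $\mu$, the bound depends on neither the number of players nor their dimensions.*

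*Proof:* Normal cones of a product set are monotone in each block, so passing from $F$ to $A$ can only increase each $p_i$. Both conditions therefore hold for $A$.

The $P_*$ condition gives $\sum_ip_i\ge-\frac{K-1}{K+1}\sum_i|p_i|$. By Cauchy–Schwarz, this implies (8) with $\alpha=\frac{K-1}{K+1}$.

For part 2, $\Pi_X$ is nonexpansive in both norms. Take a block with $p_i\ge\mu\|\Delta x\|^2$, and let $\beta=\|\Delta x_i\|/\|\Delta x\|\in(0,1]$. Pairing that block with $\Delta x_i$ gives $\|u-v+\lambda\Delta x\|\ge(\mu/\beta+\lambda\beta)\|\Delta x\|$. Thus Assumption 2 holds with the positive, 1-Lipschitz function

$$s(\lambda)=\min_{0<\beta\le1}(\mu/\beta+\lambda\beta)\ge2\sqrt{\mu\lambda}.$$

Hence $\ell(0)\le2/\sqrt\mu$. Apply (5) and Proposition 2. ∎

As an instance, take three players on a cycle, with $x_i\in[-1,1]$ and $f_i=x_ix_{i+1}+\nu x_i^2/2$ for $0<\nu<1/2$. This is Jordan's game, which underlies the impossibility theorem of Hart and Mas-Colell [22], with an added quadratic cost. The Jacobian has eigenvalues $\nu+e^{\pm2\pi i/3}$, so the equilibrium is unstable under gradient play. All its principal minors are positive, so the uniform P condition holds [20] and Corollary 7 applies after rescaling. Toonsi and Shamma [23] stabilize such equilibria locally with higher-order dynamics suited to the game. The convergence here is global, and one rule serves all games with the same constants.

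## VI. Conclusion

We determined which two-point conditions admit dimension-free first-order methods. The answer depends on the distance from the negative real axis to the scaled relative graph, and one nested regularization scheme is polynomially optimal in every case.

The results have three limits. The exponent in Theorem 3 is determined only up to a factor of four. The lower bounds concern general operators, so subclasses such as saddle gradients or P-games may be easier. Finally, conditions imposed only relative to a solution, such as the weak Minty condition, and scale-dependent conditions, such as gradual expansion, lie outside the classification.

## Appendix

### A. Proof of Theorem 1

A *$j$-block* is a run of $k^j$ steps that starts at a multiple of $k^j$. The vector $b_j=\tau x^0+\sum_{i>j}\delta_iz_i^t$ is constant during a $j$-block. We prove two claims by induction on $j$.

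- **(i)** For every $b$, the inclusion $b\in A(x)+\lambda_jx$ has a unique solution $R_j(b)$.
- **(ii)** A $j$-block that starts at distance $D$ from $R_j(b_j)$ ends within distance $\theta D$ of it. All its iterates stay within distance $C_jD$, where $C_j=2(1+q)^j-1$.

*Base case.* Since $\tau+\sum_j\delta_j=\lambda_0$, a step of (4) is $x\mapsto\Pi_X[\theta(b_0-F(x))]$. For any fixed $b_0$, this is a $\theta$-contraction of $X$. Its fixed points are exactly the solutions of $b_0\in A(x)+\lambda_0x$. This proves both claims for $j=0$.

*Inductive step.* By Assumption 2, $R_{j-1}$ is $1/s(\lambda_{j-1})$-Lipschitz. Hence $z\mapsto R_{j-1}(b+\delta_jz)$ is a $q$-contraction. Its fixed points are exactly the solutions of $b\in A(x)+\lambda_jx$, which proves (i).

A $j$-block consists of $k$ blocks of level $j-1$. Put $y=R_j(b_j)$ and consider one of these sub-blocks, starting at a point $z$. Throughout it, $z_j^t=z$ and $b_{j-1}=b_j+\delta_jz$. Its target $y'=R_{j-1}(b_{j-1})$ therefore satisfies

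$$\|y'-y\|\le q\|z-y\|,\qquad\|z-y'\|\le(1+q)\|z-y\|.$$

By induction, the sub-block ends within $(q+\theta(1+q))\|z-y\|$ of $y$. It stays within $(q+(1+q)C_{j-1})\|z-y\|=C_j\|z-y\|$ of $y$. Applying this to the $k$ sub-blocks in turn proves (ii).

For $j=m$ we have $b_m=\tau x^0$ and $R_m(b_m)=\bar x$. This gives (5), and also $\|x^{rk^m}-\bar x\|\le\theta^r\|x^0-\bar x\|$.

*Residual.* Apply Assumption 2 with $\lambda=\tau$, $u=\tau(x^0-\bar x)\in A(\bar x)$ and $v=0\in A(x^*)$. This gives $s(\tau)\|\bar x-x^*\|\le\tau\|x^0-x^*\|$, and so

$$\|x^0-\bar x\|\le(1+\tau/s(\tau))\|x^0-x^*\|.$$

Since $\bar x=\Pi_X[\bar x+u-F(\bar x)]$, we have $\operatorname{res}(\bar x)\le\|u\|=\tau\|x^0-\bar x\|$. The function $\operatorname{res}$ is 3-Lipschitz, and (6) follows. ∎

### B. Proof of Theorem 3

We use three lemmas. The first is a form of the hyperbolic convexity of scaled relative graphs [18].

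**Lemma 8.** *For real $b\in\mathcal G$, let $W_b=\{1/(b-z):z\in\mathcal G,\ z\ne b\}$. This set is closed and omits $0$. Moreover:*

1. *If $w\in W_b$, $\operatorname{Re}w'=\operatorname{Re}w$ and $|w'|\ge|w|$, then $w'\in W_b$.*
2. *The set $\{(\operatorname{Re}w,|w|^2):w\in W_b\}$ is convex.*

*Proof:* Let $Q(z)=c_0+c_1\operatorname{Re}z+c_2|z|^2\ge0$ be a constraint defining $\mathcal G$. Substituting $z=b-1/w$ and multiplying by $|w|^2$ gives

$$Q(b)|w|^2-(c_1+2bc_2)\operatorname{Re}w+c_2\ge0.$$

These inequalities describe $W_b$ exactly, since the one for $(1,0,-1)$ excludes $w=0$. Part 1 follows from $Q(b)\ge0$. The set in part 2 is the intersection of $\{(u,v):v\ge u^2\}$ with half-planes. ∎

**Lemma 9.** *Let $0<\tau\le a$ and $1\le n\le\frac a{11}e^{\ell(\tau)}$. Every polynomial $f$ of degree at most $n$ with $f'(0)=1$ satisfies $\max_{\mathcal G}|f|\ge\tau/e$.*

*Proof:* Put $\eta=\max_{\mathcal G}|f|$ and $W=W_a$. If $\mathcal G=\{a\}$, then $\ell(\tau)\le\ln(5/a)$, contrary to the hypothesis. Hence $W\ne\emptyset$.

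Let $I$ and $U$ be the components containing $0$ of $\mathbb R\setminus W$ and $\mathbb C\setminus W$, respectively. By Lemma 8, $U=\{w\notin W:\operatorname{Re}w\in I\}$, and $U$ contracts onto $I$ along vertical segments. Thus $U$ is a proper simply connected domain, symmetric about the real axis.

Let $\varphi$ be the Riemann map from $U$ to the unit disc with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, it is real and increasing on $I$. Define $g=-\ln|\varphi|$ on $U$ and $g=0$ elsewhere. Then $g$ is continuous on the Riemann sphere away from $0$. Put $w_0=1/(a+\tau)$.

*Step 1: for all $w\ne0$,*

$$|f(a-1/w)|\le\eta\,e^{ng(w)}. \tag{9}$$

This is the Bernstein–Walsh inequality. On $U$, apply the maximum principle to the holomorphic function $f(a-1/w)\varphi(w)^n$. On the other components of $\mathbb C\setminus W$, apply it to $f(a-1/w)$. In each case the boundary lies in $W\cup\{\infty\}$, where $|f(a-1/w)|\le\eta$.

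*Step 2: $g(w)\le g(w_0)$ whenever $\operatorname{Re}w\ge w_0$.*

If $w_0\notin I$, then $g$ vanishes on this half-plane. So assume $w_0\in I$. Fix $h>0$, and let $w^*=\bar w+2ih$ be the reflection of $w$ in the line $\operatorname{Im}w=h$. On $V=U\cap\{\operatorname{Im}w>h\}$ we have $|\operatorname{Im}w^*|<\operatorname{Im}w$, so $w^*\in U$.

The function $g(w)-g(w^*)$ is therefore subharmonic on $V$. Its upper limits are nonpositive at all boundary points, including $\infty$, so it is nonpositive on $V$. Taking $h=y/2$ gives $g(w_0+iy)\le g(w_0)$ for $y>0$, and symmetry gives the same for $y<0$. The maximum principle on $U\cap\{\operatorname{Re}w>w_0\}$ completes the step.

*Step 3: $g(w_0)\le1/n$.*

We may again assume $w_0\in I$. We first show that

$$\frac{2\varphi'(u)}{1-\varphi(u)^2}\ge\frac1{|u-\omega|}\qquad(u\in I,\ \omega\in W). \tag{10}$$

The left side is the hyperbolic density of $U$. By Lemma 8, $U$ avoids the rays $\{\operatorname{Re}\omega+iy:|y|\ge|\operatorname{Im}\omega|\}$.

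- If $\omega$ is real, then $U$ lies in a half-plane whose density at $u$ is $1/|u-\omega|$.
- Otherwise, $w\mapsto\operatorname{arcsinh}\big((w-\operatorname{Re}\omega)/|\operatorname{Im}\omega|\big)$ maps $U$ into the strip $|\operatorname{Im}|<\pi/2$. The strip has density one on the real axis, and the derivative of this map at $u$ is $1/|u-\omega|$.

In both cases the Schwarz–Pick lemma gives (10).

For $\lambda\in[\tau,4]$, put $u=1/(a+\lambda)\in(0,w_0]$ and choose $\zeta\in\mathcal G$ with $|\zeta+\lambda|=s(\lambda)$. If $\zeta\ne a$, then (10) with $\omega=1/(a-\zeta)$ yields

$$\frac{2\varphi'(u)}{1-\varphi(u)^2}\Big|\frac{du}{d\lambda}\Big|\ge\frac{|a-\zeta|}{(a+\lambda)s(\lambda)}\ge\frac1{s(\lambda)}-\frac1{a+\lambda}.$$

If $\zeta=a$, the last expression is zero and the bound still holds. Integration gives

$$\ln\frac{1+\varphi(w_0)}{1-\varphi(w_0)}\ge\ell(\tau)-\ln\frac5a .$$

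By the hypothesis on $n$ and the concavity of $\tanh$ on $[0,\infty)$,

$$\tanh\frac{g(w_0)}2=\frac{1-\varphi(w_0)}{1+\varphi(w_0)}\le\frac5{11n}\le\frac{\tanh(1/2)}n\le\tanh\frac1{2n}.$$

*Step 4: conclusion.*

The disc $|z|\le\tau$ lies in the disc with diameter $[-\tau,a]$. The map $z\mapsto1/(a-z)$ sends the latter to $\{\operatorname{Re}w\ge w_0\}\cup\{\infty\}$. Steps 1–3 therefore give $|f(z)|\le e\eta$ for $|z|\le\tau$. Cauchy's estimate yields $1=|f'(0)|\le e\eta/\tau$. ∎

The last lemma reduces arbitrary randomized algorithms to polynomial methods. Reductions of this kind appear in [9], [24]. Let $\mathcal P_n$ be the set of real polynomials $p$ of degree at most $n$ with $p(0)=1$.

**Lemma 10.** *Let $B$ be a real $h\times h$ matrix such that $x\mapsto Bx$ belongs to $\mathcal C$, and let $\|v\|=1$. Then*

$$\mathcal E_{\rm aff}(T)\ge\inf_{p\in\mathcal P_{T+1}}\|p(B)Bv\|.$$

*Proof:* Identify $\mathbb R^{hK}$ with the $h\times K$ matrices, on which $B$ acts by left multiplication. Put $b=Bve_1^\top$, draw a Haar orthogonal transformation $O$ of this space, and define

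$$F(x)=O^\top\big(B(Ox)-b\big).$$

The inequalities (1) add over columns and are invariant under rotation, so $F\in\mathcal C$. The unit vector $O^\top(ve_1^\top)$ is a zero of $F$. By conditioning on its randomness, it suffices to consider a deterministic algorithm, with queries $x_1,\dots,x_T$ and output $x_{T+1}$.

We reveal $O$ on a growing subspace $E$, starting with $E=\operatorname{span}(O^\top b)$. At step $t$, we add $x_t$ to $E$ and reveal $Ox_t$. We then reveal $O^\top$ on the known vector $B(Ox_t)-b$ and add $F(x_t)$ to $E$. By invariance of Haar measure, given everything revealed so far, $O$ restricted to $E^\perp$ is a uniformly random isometry onto $(OE)^\perp$.

Thus, when $x_t\notin E$, the image of its normalized component in $E^\perp$ is a uniform unit vector in $(OE)^\perp$. We generate this vector by projecting a fresh standard Gaussian matrix $G_t$ onto $(OE)^\perp$ and normalizing. Then adding $x_t$ to $E$ adds at most the direction $G_t$ to $OE$.

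Let $S\subseteq\mathbb R^K$ be the span of all rows of $G_1,\dots,G_{T+1}$, and let $\mathcal S$ be the space of matrices whose rows lie in $S$. Since $B\mathcal S\subseteq\mathcal S$, induction shows that, just after $x_t$ is added,

$$OE\subseteq\operatorname{span}\{b,Bb,\dots,B^{t-1}b\}+\mathcal S.$$

Consequently $OF(x_{T+1})=-p(B)Bve_1^\top+Y$ for some $p\in\mathcal P_{T+1}$ and $Y\in\mathcal S$. Multiplying on the right by the orthogonal projector $P$ onto $S^\perp$ removes $Y$ and gives

$$\|F(x_{T+1})\|\ge\|p(B)Bv\|\,\|Pe_1\|.$$

The law of $S$ is rotation invariant, so $\mathbf E\|Pe_1\|\ge\mathbf E\|Pe_1\|^2\ge1-h(T+1)/K$. Let $K\to\infty$. ∎

*Proof of part 1.* Apply Lemma 9 with $n=T+2$ to $f(z)=zp(z)$. By Sion's minimax theorem,

$$\max_\pi\inf_{p\in\mathcal P_{T+1}}\int|zp(z)|^2\,d\pi(z)=\inf_{p\in\mathcal P_{T+1}}\max_{z\in\mathcal G}|zp(z)|^2\ge(\tau/e)^2,$$

where $\pi$ ranges over probability measures on $\mathcal G$. Only finitely many moments of $\pi$ occur. By Carathéodory's theorem, we may therefore take a maximizer with finitely many atoms $z_j$, of weights $\pi_j$.

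Let $B$ be block diagonal, with block $j$ equal to multiplication by $z_j$ on $\mathbb R^2$. Let block $j$ of $v$ be $(\sqrt{\pi_j},0)$. Then $x\mapsto Bx$ belongs to $\mathcal C$, $\|v\|=1$, and $\|p(B)Bv\|^2=\int|zp(z)|^2d\pi$. Lemma 10 completes the proof.

*Proof of part 2.* Here $\ell(\tau)<\infty$, so the 1-Lipschitz function $s$ is positive on $[\tau,4]$. Since $\int_\tau^{2\tau}d\lambda/s(\lambda)\le\ell(\tau)$, some $\tau'\in[\tau,2\tau]$ satisfies $\tau'/s(\tau')\le2\ell(\tau)$. By (3), Assumption 2 holds with $X=\mathbb R^d$.

Run (4) from $x^0=0$ with the default parameters and final level $\tau'$, for $r2^m$ steps, where $r=\lceil\log_4(3/\tau)\rceil$. Proposition 2 bounds the number of queries by $2re^{4\ell(\tau)}$. Inequality (6) bounds the error by $3\tau(1+2\ell(\tau))$. ∎

### C. Proof of Theorem 5

Part 1 of Theorem 3 implies, for $\varepsilon\le a/3$,

$$N(\varepsilon)\ge\tfrac a{11}e^{\ell(3\varepsilon)}-2. \tag{11}$$

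If $-c\in\mathcal G$ for some $c>0$, then $s(\lambda)\le|\lambda-c|$. Thus $\ell(\tau)=\infty$ for $\tau\le c$, and $N(\varepsilon)=\infty$ for small $\varepsilon$.

*Part 1.* If $\mathcal G$ misses $(-\infty,0]$, then $\ell(0)<\infty$, and Theorem 3 gives $N(\varepsilon)=O(\log(1/\varepsilon))$. If $0\in\mathcal G$, then $s(\lambda)\le\lambda$, and (11) gives $N(\varepsilon)=\Omega(1/\varepsilon)$. Negative points were treated above.

*Part 2.* Necessity follows from (11). Sufficiency follows from part 2 of Theorem 3 with $\tau=\varepsilon^2$ and $\varepsilon$ small.

*Part 3.* We have seen that the first map in (7) makes the class unsolvable. If $\mathcal C$ contains the second map $B$, then $B^2=0$, so $\|p(B)Be_1\|=c$ whenever $p(0)=1$. Lemma 10 gives $\mathcal E(T)\ge c$ for every $T$.

Conversely, suppose that $\mathcal G$ has no negative real point and that $\inf_T\mathcal E(T)=\varepsilon_0>0$. We show that $\mathcal C$ contains a nilpotent block. Since $s>0$ on $(0,4]$, letting $r\to\infty$ in (6) gives

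$$\varepsilon_0\le\lambda+\lambda^2/s(\lambda)\qquad(0<\lambda<4).$$

Hence $s(\lambda)\le K\lambda^2$ for all small $\lambda$, where $K=2/\varepsilon_0$. For small $\lambda$, choose $\zeta\in\mathcal G$ with $|\zeta+\lambda|\le K\lambda^2\le\lambda/2$. Then

$$\Big|-\frac1\zeta-\frac1\lambda\Big|=\frac{|\zeta+\lambda|}{\lambda|\zeta|}\le2K.$$

So every large positive number is within $2K$ of the set $W_0$ of Lemma 8. Also $(-\infty,-1/a]\subseteq W_0$, because $[0,a]\subseteq\mathcal G$. It follows that, for some $H>0$, every real number is within $H$ of $W_0$.

Given a real $u$, choose $w_\pm\in W_0$ within $H$ of $u\pm H$. Then $\operatorname{Re}w_-\le u\le\operatorname{Re}w_+$ and $|w_\pm-u|\le2H$. The quantity $|w-u|^2$ is affine in $(\operatorname{Re}w,|w|^2)$. By part 2 of Lemma 8, some $w\in W_0$ therefore has $\operatorname{Re}w=u$ and $|\operatorname{Im}w|\le2H$. By part 1 of that lemma, $W_0$ contains every $w$ with $|\operatorname{Im}w|\ge2H$. Together with $0\in\mathcal G$, this says that

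$$\{z:\ |\operatorname{Im}z|\ge2H|z|^2\}\subseteq\mathcal G. \tag{12}$$

Finally, let $B(x_1,x_2)=(0,cx_1)$ with $c=1/(2H)$. For a unit vector $x$, the number $z=cx_1x_2+icx_1^2$ satisfies $\operatorname{Re}z=\langle Bx,x\rangle$, $|z|=\|Bx\|$ and $\operatorname{Im}z=2H|z|^2$. By (12), $z\in\mathcal G$. Thus $B$ satisfies every inequality in (1) and belongs to $\mathcal C$. ∎
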